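\documentclass[11pt]{article}
\usepackage[hmargin=2cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assH}{Assumption H}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\ci{\mathcal{I}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\fS{\mathfrak{S}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\osc{\mathrm{osc}}
\def\pf{\noindent\emph{Proof.} }
\def\fin{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}
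\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On the closure of switching control problems with c\`adl\`ag costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This work determines all the limits of finite horizon optimal switching problems in a Brownian filtration, when the switching costs run through an arbitrary sequence of square integrable c\`adl\`ag processes with a common positive lower bound. The class of these problems is not closed. Our main result is that its closure consists exactly of the problems generated by adapted cocycles with values in a compact semigroup of convex maps, built from elementary switches by compositions and mixtures. Continuous costs are dense in the closure. Each limit is the smallest supersolution of a system of backward stochastic differential equations in which a Bellman term, integrated against a random measure, replaces the interconnected obstacles. With three or more modes, not every system of this form is a limit. When the costs are functions of a diffusion with transition densities, every sequence has a convergent subsequence. When this diffusion is a Brownian motion, we also characterize the Markovian limits, derive the limit system of partial differential inequalities, and show that convergence can be tested on constant terminal payoffs.
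\end{abstract}

\section{Introduction}

In an \emph{optimal multiple switching problem}, a controller runs a system in one of $q$ modes, earns a payoff which depends on the current mode, and pays a cost $g_{ij}$ for each passage from $i$ to $j$. The usual example is the management of a power plant, as in Carmona and Ludkovski \cite{CL}.

For continuous costs, the optimal payoffs are described by systems of reflected BSDEs, or of PDEs, with interconnected obstacles; see \cite{CEK,DHP,HM,HZ,HT}. Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO} extended this description to c\`adl\`ag costs which are bounded below by a positive constant. Other irregular settings are treated by Klimsiak \cite{Kli}, Martyr \cite{Mar} and Topolewski \cite{Top}.

These works study one problem at a time. Yet a discontinuous cost is usually an idealization of a cost which varies very fast, and one would like to know what fast variation can produce. Do c\`adl\`ag costs suffice to describe the limits of problems with continuous costs? If they do not, what is the right class, and when does a sequence of problems converge? The stability estimates known to us (see e.g.\ \cite{CR}) compare costs in the uniform norm and do not address these questions.

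For elliptic equations, questions of this kind have classical answers. Cioranescu and Murat \cite{CM} found the ``strange term'' created by fine perforations. Dal Maso and Longo \cite{DL} and Attouch and Picard \cite{AP} described the limits of scalar obstacle problems; see \cite{DDV} for vector valued functionals. Dal Maso and Mosco \cite{DMM} identified the closure of the class of Dirichlet problems, and Baxter, Dal Maso and Mosco \cite{BDM} related it to randomized stopping times. That theory concerns minimizers of an energy. A switching system is reflected obliquely and is not of this type. Moreover, switching opportunities do not commute, so the limit remembers the order in which they came and what the controller knew when they came.

In this paper we answer the three questions, under the assumption that the costs have a common lower bound $\gamma>0$. Let $\fS$ be the set of maps of $\R^q$ generated by the elementary switches $y_i\mapsto\max(y_i,y_j-c)$, $c\ge\gamma$, through compositions, convex combinations and limits. We prove the following.
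\begin{itemize}[leftmargin=*]
\item The limits of switching problems are exactly the problems generated by adapted $\fS$-valued cocycles, and each of them is a limit of problems with continuous costs (Theorem \ref{main}).
\item Every limit is the smallest supersolution of a system of BSDEs with a Bellman term which does not depend on the payoffs (Theorem \ref{bsde}). The converse is false for $q\ge3$ (Remark \ref{notall}).
\item If the costs are functions of a diffusion with transition densities, every sequence of problems has a convergent subsequence. No equicontinuity, periodicity or upper bound is needed (Theorem \ref{compact}).
\item If this diffusion is a Brownian motion, a sequence converges if and only if it converges for constant terminal payoffs, and the limits are exactly those generated by cocycles which depend locally on the path (Theorem \ref{markov}). The limit system of PDEs is given in Theorem \ref{pde}.
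\end{itemize}
Throughout, the state dynamics do not depend on the mode. Payoffs are bounded; see Remark \ref{ext} for extensions. We do not treat generators depending on $Z$, and we do not claim that the cocycle of a limit is unique. The set $\fS$ is defined by its generators, and we have a closed formula for it only when $q=2$.

Several tools come from elsewhere. We use weak limits of strategies in the manner of Baxter and Chacon \cite{BC}, a pathwise inequality in the spirit of Davis and Karatzas \cite{DK} and Rogers \cite{Rog}, and Peng's notion of smallest supersolution \cite{Peng}. The test on constant payoffs is an analogue of Dal Maso's capacitary criterion \cite{DM}.

The paper is organized in four further sections. Section \ref{s2} defines the model and the notion of convergence. Section \ref{s3} proves the closure theorem and gives examples. Section \ref{s4} derives the limit system of BSDEs, and Section \ref{s5} deals with the Markovian case.

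\subsection{Notation and terminology}

We work with a $d$-dimensional Brownian motion $(B_t)_{t\le T}$ on $(\Omega,\cF_T,\P)$ and its completed filtration $(\cF_t)$. We shall often use that $\cF_{t-}=\cF_t=\cF_{t+}$, that all martingales are continuous, and that $L^1(\cF_T)$ is separable.
\begin{itemize}[leftmargin=*]
\item $\ci=\{1,\dots,q\}$ with $q\ge2$, and $(e_i)$ is the canonical basis of $\R^q$. We put $|y|=\max_i|y_i|$ and $|y|_1=\sum_i|y_i|$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate.
\item $\E_t=\E[\,\cdot\,|\cF_t]$, and $\LL_t$ is the set of bounded $\cF_t$-measurable $\R^q$-valued variables. Convergence and density in $\LL_t$ refer to the $L^1$ norm.
\item $\mathscr S^2$ is the set of adapted c\`adl\`ag processes with square integrable supremum, and $\mathcal H^{2,d}$ is the set of progressive $\R^d$-valued processes in $L^2(dt\otimes d\P)$.
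\item A \emph{time set} is a dense subset $D$ of $[0,T]$ containing $0$ and $T$. It is \emph{full} if $[0,T]\setminus D$ is countable.
\item For a partition $\pi=\{s=t_0<\dots<t_N=t\}$ with mesh $|\pi|$, we write $\Delta_kU=U_{t_{k+1}}-U_{t_k}$.
\item If $U$ is indexed by $D\cap[s,t]$, with $D$ a countable time set, $\bar U_r$ is its right limit at $r\in[s,t)$, and $\bar U_t=U_t$. If $U$ is a supermartingale with integrable supremum, then $\bar U$ is a c\`adl\`ag supermartingale, and the continuity of the filtration gives
\begin{equation}\label{sand}
\bar U_r\le U_r\quad(r\in D\cap[s,t]),\qquad U_r\le\bar U_{r-}\quad(r\in D\cap(s,t]).
\end{equation}
\end{itemize}

\section{Model definition and preliminary results}\label{s2}

\begin{assA}
A constant $\gamma>0$ is fixed throughout the paper. A \emph{cost} is a family $g=(g_{ij})_{i\ne j}$ of processes of $\mathscr S^2$ such that $g_{ij}\ge\gamma$.
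\end{assA}

A strategy on $[s,t]$ starting from $i$ is a sequence $(\tau_n,\iota_n)_{n\ge0}$ with $\tau_0=s$ and $\iota_0=i$. The $\tau_n$ are non-decreasing stopping times, of which a.s.\ only finitely many are smaller than $t$, and $\iota_n\ne\iota_{n-1}$ is an $\cF_{\tau_n}$-measurable mode. We denote by $\alpha_r$ the mode reached through the switches made strictly before $r$, and we put $C_r=\sum_{n\ge1}g_{\iota_{n-1}\iota_n}(\tau_n)\one_{[\tau_n<r]}$. For $\xi\in\LL_t$ and a bounded progressive $\R^q$-valued process $\psi$, the optimal payoff is
\begin{equation}\label{value}
V^g_{s,t}(\xi,\psi)_i=\esssup\ \E_s\Big[\xi_{\alpha_t}+\int_s^t\psi_{\alpha_r}(r)dr-C_t\Big],
\end{equation}
the supremum being over all such strategies. The problem of \cite[Section 2]{HJO} corresponds to $t=T$ and $\xi=0$. We write $V^g_{s,t}(\xi)$ when $\psi=0$, and $V^n$ for $V^{g^n}$.

The letter $\Q$ always denotes a probability $\zeta\cdot\P$ such that $\zeta$ and $1/\zeta$ are bounded. We put $\zeta_r=\E_r\zeta$, and $V^{g,\Q}$ is the value \eqref{value} computed under $\Q$.

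\begin{DEF}
A sequence of costs $(g^n)$ \emph{converges along} a time set $D$ to $\cE=(\cE_{s,t})$ if $V^n_{s,t}(\xi)\to\cE_{s,t}(\xi)$ for all $s<t$ in $D$ and all $\xi\in\LL_t$.
\end{DEF}

For $i\ne j$ and $c\ge\gamma$, the \emph{elementary switch} $S^c_{ij}:\R^q\to\R^q$ replaces $y_i$ by $\max(y_i,y_j-c)$ and keeps the other coordinates.

\begin{DEF}
$\fS$ is the smallest set of maps $\R^q\to\R^q$ which contains the identity and the elementary switches, and is closed under composition, convex combination and pointwise limits.
\end{DEF}

Every $\Phi\in\fS$ is monotone, has convex coordinates, and satisfies
\begin{equation}\label{topical}
\Phi(y+a)=\Phi(y)+a\quad(a\in\R),\qquad y_i\le\Phi(y)_i\le\max\big(y_i,\max_jy_j-\gamma\big),
\end{equation}
because the three operations preserve these properties. Hence $\fS$ is a closed convex subset of the space of $1$-Lipschitz maps vanishing at $0$, which is compact and metrizable for pointwise convergence. In particular, conditional expectations of $\fS$-valued random variables are $\fS$-valued.

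\begin{LEM}\label{basic}
Let $V=V^g$ and $|\xi|+\int_0^T|\psi|dr\le L$. The following properties hold under $\P$ and under every $\Q$.
\begin{enumerate}[(i)]
\item For $s<r<t$ we have $V_{s,t}(\xi,\psi)=V_{s,r}(V_{r,t}(\xi,\psi),\psi)$, and every strategy satisfies $\E_r[\xi_{\alpha_t}-(C_t-C_r)]\le V_{r,t}(\xi)_{\alpha_r}$.
\item $V_{s,t}$ is monotone, $V_{s,t}(0)=0$ and $V_{s,t}(\xi)\ge\E_s\xi$. It is \emph{local}: if $\xi=\xi'$ on $A\in\cF_s$, then $V_{s,t}(\xi)=V_{s,t}(\xi')$ on $A$. It is a \emph{contraction}: $|V_{s,t}(\xi,\psi)-V_{s,t}(\xi',\psi')|\le\E_s[|\xi-\xi'|+\int_s^t|\psi-\psi'|dr]$.
\item Restricting \eqref{value} to strategies with $C_t\le R$ lowers the value by at most $4L^2/R$.
\item $V_{s,t}(\xi,\psi)$ is the limit as $|\pi|\to0$ of $U_0$, where
\[
U_N=\xi,\qquad U_k=S_k\big(\E_{t_k}[I_k+U_{k+1}]\big),\qquad I_k=\int_{t_k}^{t_{k+1}}\psi\,dr,
\]
and $S_k$ is the $q$-th power of the composition of all the $S_{ij}^{g_{ij}(t_k)}$ in a fixed order. In particular, the map $y\in\R^q\mapsto V_{s,t}(y)$ is an $\fS$-valued random variable.
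\end{enumerate}
\end{LEM}

\pf Strategies can be concatenated and pasted along events. So the conditional payoffs in \eqref{value} are directed upwards, and (i) is the usual dynamic programming principle. Point (ii) follows from the definition.

A strategy which does at least as well as never switching has $\E_sC_t\le2L$. Cancel the first switch which brings its cost above $R$, and all the later ones. This loses at most $2L$ on $[C_t>R]$, so (iii) follows from Markov's inequality.

In (iv), $S_k(y)_i$ is the best result of a chain of switches made at $t_k$ from mode $i$. Thus $U_0$ is the value when switching is allowed only at $t_0,\dots,t_{N-1}$. Take a strategy with $C_t\le R$ and round its switching times up to $\pi$. Its payoff converges in $L^1$ as $|\pi|\to0$, because it has at most $R/\gamma$ switches and the costs are right-continuous and in $\mathscr S^2$. Together with (iii), this proves (iv). \fin

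The next two lemmas show that neither the choice of the time set nor the restriction to $\psi=0$ matters in the definition of convergence.

\begin{LEM}\label{helly}
Let $D$ be a countable time set. Assume that $\E V^n_{s,t}(\xi)$ converges for all $s<t$ in $D$ and $\xi\in\LL_t$. Then there is a countable set $\cN\subset(0,T)$ such that, for $s<r<t$ with $s,t\in D$ and $r\notin\cN$, and for $\xi\in\LL_t$, $\eta\in\LL_r$,
\begin{equation}\label{hel}
\lim_{D\ni u\downarrow r}\limsup_n\E\big|V^n_{r,t}(\xi)-\E_rV^n_{u,t}(\xi)\big|=0,\qquad
\lim_{D\ni u\downarrow r}\limsup_n\E\big|V^n_{s,u}(\eta)-V^n_{s,r}(\eta)\big|=0 .
\end{equation}
Consequently, a sequence which converges along $D$ converges along a full time set containing $D$.
\end{LEM}

\pf Let $s<t$ run through $D$, and $\xi$ through a countable dense subset of $\LL_t$. By Lemma \ref{basic}, the function $u\mapsto\lim_n\E V^n_{u,t}(\xi)$ is non-increasing on $D\cap[0,t)$, and $u\mapsto\lim_n\E V^n_{s,u}(\xi)$ is non-decreasing on $D\cap[t,T]$. Let $\cN$ be the set of points where one of these functions has two different one-sided limits.

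Both differences in \eqref{hel} are non-negative. Their expectations increase if $r$ is replaced by a slightly smaller point $u'\in D$, provided in the second case that $\eta\in\LL_{u'}$. This proves \eqref{hel} for dense sets of $\xi$ and $\eta$, and the contraction property gives the general case. If $(g^n)$ converges along $D$, then $V^n_{r,t}(\xi)$ and $V^n_{s,r}(\eta)$ are Cauchy sequences by \eqref{hel}. Two times outside $\cN$ are handled by composing at an intermediate point of $D$. \fin

\begin{LEM}\label{weights}
Let $(g^n)$ converge to $\cE$ along a time set $D$. For $s<t$ in $D$ and all $\Q,\xi,\psi$, the sequence $V^{n,\Q}_{s,t}(\xi,\psi)$ converges to a limit $\cE^\Q_{s,t}(\xi,\psi)$. Moreover $\zeta_s\cE^\Q_{s,t}(\xi,\psi)$ is the limit, as $|\pi|\to0$ with $\pi\subset D$, of $U_0$, where
\begin{equation}\label{rec}
U_N=\zeta_t\xi,\qquad U_k=\zeta_{t_k}\,\cE_{t_k,t_{k+1}}\big(I_k+U_{k+1}/\zeta_{t_k}\big).
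\end{equation}
\end{LEM}

\pf Define $U^n_0$ by \eqref{rec} with $V^n$ in place of $\cE$. For fixed $\pi$ we have $U_0^n\to U_0$. The variables $U^n_0$ and $\zeta_sV^{n,\Q}_{s,t}(\xi,\psi)$ are the optimal values, under $\P$, of the respective payoffs
\[
\zeta_t\xi_{\alpha_t}+\sum_k\zeta_{t_k}\big((I_k)_{\alpha_{t_{k+1}}}-\Delta_kC\big)\quad\text{and}\quad
\zeta_t\xi_{\alpha_t}+\sum_k\zeta_{t_{k+1}}\Big(\int_{t_k}^{t_{k+1}}\psi_{\alpha_r}(r)dr-\Delta_kC\Big).
\]
As in Lemma \ref{basic}(iii), imposing $C_t\le R$ changes both values by $O(1/R)$, uniformly in $n$ and $\pi$. When $C_t\le R$, the two payoffs differ by at most
\[
(R+T\|\psi\|_\infty)\max_k|\Delta_k\zeta|+2\|\zeta\|_\infty\|\psi\|_\infty|\pi|R/\gamma .
\]
Since $(\zeta_r)$ is continuous, $U^n_0-\zeta_sV^{n,\Q}_{s,t}(\xi,\psi)\to0$ as $|\pi|\to0$, uniformly in $n$. Both claims follow. \fin

We omit the superscript $\Q$ when $\Q=\P$.

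\section{The closure of the class of switching problems}\label{s3}

In this section $D$ is a countable time set.

\begin{DEF}
A \emph{switching cocycle} is a family $(\Psi_{s,t})$ of $\fS$-valued random variables, indexed by $s<t$ in $D$, such that $\Psi_{s,t}$ is $\cF_t$-measurable and $\Psi_{s,t}=\Psi_{s,r}\circ\Psi_{r,t}$ a.s.\ for $s<r<t$.
\end{DEF}

For a partition $\pi\subset D$ of $[s,t]$ and $\xi\in\LL_t$, put $V^\pi_{s,t}(\xi)=U_0$, where $U_N=\xi$ and $U_k=\E_{t_k}[\Psi_{t_k,t_{k+1}}(U_{k+1})]$. By Jensen's inequality, $V^\pi_{s,t}(\xi)$ decreases when a point is added to $\pi$. The \emph{problem generated by} $\Psi$ is
\[
V^\Psi_{s,t}(\xi)=\essinf_{\pi}V^\pi_{s,t}(\xi).
\]
This is also the limit along any increasing sequence of partitions exhausting $D\cap[s,t]$, so that $V^\Psi_{s,t}=V^\Psi_{s,r}\circ V^\Psi_{r,t}$. Our main result is the following.

\begin{THM}\label{main}
Under Assumption A, the following are equivalent for a family of maps $\cE_{s,t}:\LL_t\to\LL_s$, indexed by $s<t$ in $D$.
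\begin{enumerate}[(i)]
\item $\cE$ is the limit along $D$ of a sequence of costs.
\item $\cE$ is the limit along $D$ of a sequence of costs, each of which is bounded and continuous.
\item $\cE=V^\Psi$ for some switching cocycle $\Psi$.
\end{enumerate}
\end{THM}

Clearly (ii) implies (i). We prove (iii)$\Rightarrow$(ii) in Subsection \ref{ss1} and (i)$\Rightarrow$(iii) in Subsection \ref{ss3}.

\subsection{Construction of continuous costs}\label{ss1}

With Section \ref{s5} in mind, we treat two cases at once. In the \emph{general case}, $\cG_r=\cF_r$ and a \emph{regular} cost is a bounded continuous one. In the \emph{Markov case}, $\cG_r=\sigma(B_r)$ and a regular cost has the form $g(t,B_t)$ with $g$ bounded and continuous.

Let $\cR(s,t)$ be the set of maps $W$, defined on bounded $\cG_t$-measurable vectors, for which there are regular costs $g^n$, $n\ge\gamma$, whose entries all equal $n$ at times $s$ and $t$, with $V^n_{s,t}(\xi)\to W(\xi)$ for every such vector $\xi$. Then $W(\xi)$ is $\cG_s$-measurable, by Lemma \ref{basic}(iv). Gluing costs gives $\cR(s,r)\circ\cR(r,t)\subset\cR(s,t)$. Pointwise convergence of contractions on a separable space is metrizable, so a diagonal argument shows that $\cR(s,t)$ is closed under pointwise limits. Gluing over finite subsets of $D$ and using another diagonal argument, we obtain:
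\begin{quote}
(G) If $\cE_{s,t}=\cE_{s,r}\circ\cE_{r,t}$ and $\cE_{s,t}\in\cR(s,t)$ for all $s<r<t$ in $D$, there are regular costs $g^n$ such that $V^n_{s,t}(\xi)\to\cE_{s,t}(\xi)$ for all $s<t$ in $D$ and all bounded $\cG_t$-measurable $\xi$.
\end{quote}

\begin{LEM}\label{real}
Let $s<r<t$ and let $\Phi$ be a $\cG_r$-measurable $\fS$-valued variable. Then the map $\xi\mapsto\E_s[\Phi(\E_r\xi)]$ belongs to $\cR(s,t)$.
\end{LEM}

\pf Call $\Phi$ \emph{realizable at} $r$ if the conclusion holds for all $s<r<t$. This property is stable under convergence in probability. For a deterministic $\Phi\in\fS$, let $\Phi^A$ be equal to $\Phi$ on the event $A$ and to the identity elsewhere. Let $\Sigma$ be the set of $\Phi\in\fS$ such that $\Phi^A$ is realizable at $r$ for all $r\in(0,T)$ and $A\in\cG_r$. It is closed, and it contains the identity (take $g^n\equiv n$).

\step1 $\Sigma$ contains $S=S^c_{ij}$. Let $\chi_n$ be the tent function supported by $[r,r+2/n]$ with $\chi_n(r+1/n)=1$. For large $n$ put
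\[
g^n_{ij}(u)=n-(n-c)\chi_n(u)w_n(u),
\]
and let the other entries equal $n$. In the general case take $w_n=\one_A$. In the Markov case we may assume by density that $A=[B_r\in O]$, where $O$ is open with negligible boundary, and we take $w_n(u)=1\wedge n\,\mathrm{dist}(B_u,O^c)$. In both cases, with probability tending to one, $w_n=\one_A$ on all of $[r,r+2/n]$.

A switch of cost $n>2\|\xi\|_\infty$ is useless. So, with $\eta=\E_r\xi$, we have $V^n_{s,t}(\xi)=\E_sV^n_{r,r+2/n}(\eta)+o(1)$. On the above event, no strategy on $[r,r+2/n]$ starting from a mode $k$ earns more than $S^A(\eta)_k$. This amount is earned by passing from $i$ to $j$ at time $r+1/n$ exactly when $g^n_{ij}(r+1/n)<\eta_j-\eta_i$. Hence $V^n_{s,t}(\xi)\to\E_s[S^A(\eta)]$.

\step2 Compositions. Suppose that $\Phi$ is realizable at $r$, that $\Theta_n$ is realizable at $r_n>r$ with $r_n\to r$, and that $\Theta_n$ converges in probability to a $\cG_r$-measurable $\Theta$. Composing at a time between $r$ and $r_n$, we see that $\xi\mapsto\E_s[\Phi(\E_r[\Theta_n(\E_{r_n}\xi)])]$ is in $\cR(s,t)$. In the limit, $\Phi\circ\Theta$ is realizable at $r$. Every event of $\cG_r$ is a limit in measure of events of $\cG_{r_n}$. By induction on $k$, it follows that
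\begin{equation}\label{comp}
\Phi_1^{A_1}\circ\dots\circ\Phi_k^{A_k}\ \text{ is realizable at $r$ whenever }\Phi_1,\dots,\Phi_k\in\Sigma\text{ and }A_1,\dots,A_k\in\cG_r .
\end{equation}
In particular $\Sigma$ is closed under composition.

\step3 Mixtures. Let $\lambda\in(0,1)$ and let $A_n$ be the event that the fractional part of $nB^1_r$ is less than $\lambda$. Then $\E_s[\one_{A_n}\eta]\to\lambda\E_s\eta$ for all bounded $\eta$ and $s<r$. Indeed, this is the Riemann--Lebesgue lemma when $\eta$ is the product of an $\cF_s$-measurable variable and a function of the increments of $B$ after $s$, and such products span a dense subspace. Apply \eqref{comp} to $\Phi^{A\cap A_n}\circ\Theta^{A\setminus A_n}$, where $\Phi,\Theta\in\Sigma$, and let $n\to\infty$. This gives $\lambda\Phi+(1-\lambda)\Theta\in\Sigma$.

\medskip
Thus $\Sigma=\fS$. By \eqref{comp} with disjoint events, every finitely valued $\cG_r$-measurable $\Phi$ is realizable at $r$. The general case follows by approximation. \fin

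\noindent\emph{Proof of (iii)$\Rightarrow$(ii).} We use the general case. Apply Lemma \ref{real} to $\Phi=\E_r\Psi_{s,t}$ and let $r\uparrow t$. This shows that $\xi\mapsto\E_s[\Psi_{s,t}(\xi)]$ is in $\cR(s,t)$. Hence so are $V^\pi_{s,t}$ and $V^\Psi_{s,t}$, and (G) concludes. \fin

\subsection{Flows and limit strategies}

From now until the end of Subsection \ref{ss3}, $(g^n)$ converges to $\cE$ along $D$. A flow will play the role of the law of the mode and of the mean cost, given the Brownian path.

\begin{DEF}
Let $s<t$ be in $D$. A \emph{flow} on $[s,t]$ is a bounded adapted process $(m_r,c_r)_{r\in D\cap[s,t]}$ with values in $\R_+^q\times\R_+$, such that $c_s=0$, $|m_r|_1$ does not depend on $r$, and for all $r<u$ and $\eta\in\LL_u$,
\begin{equation}\label{flow}
\gamma|m_u-m_r|_1\le2(c_u-c_r),\qquad \E_r[m_u\cdot\eta-(c_u-c_r)]\le m_r\cdot\cE_{r,u}(\eta).
\end{equation}
The flow \emph{starts from} $i$ if $m_s=e_i$. Its payoff is $\Pi=m_t\cdot\xi+\int_s^t\bar m_r\cdot\psi(r)dr-c_t$.
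\end{DEF}

The second condition extends to all $\Q$ and $\psi$:
\begin{equation}\label{flowQ}
\E^\Q_r\Big[m_u\cdot\eta+\int_r^u\bar m_v\cdot\psi(v)dv-(c_u-c_r)\Big]\le m_r\cdot\cE^\Q_{r,u}(\eta,\psi).
\end{equation}
Indeed, with the notation \eqref{rec} on $[r,u]$, it gives
\[
\E_{t_k}\big[m_{t_{k+1}}\cdot U_{k+1}+\zeta_{t_k}(m_{t_{k+1}}\cdot I_k-\Delta_kc)\big]\le m_{t_k}\cdot U_k .
\]
We sum over $k$ and let $|\pi|\to0$, using Lemma \ref{weights} and the continuity of $(\zeta_r)$.

We next produce flows from strategies. For $R>0$, let $\mathcal W_R$ be the set of paths $(\alpha_r,C_r)_{r\in D\cap[s,t]}$ in $\ci\times[0,R]$ which start at $(i,0)$ and satisfy $C_u-C_r\ge\gamma\one_{[\alpha_u\ne\alpha_r]}$ for $r<u$. It is compact and metrizable for the product topology. For each $n$, take a strategy $(\alpha^n,C^n)$ for the cost $g^n$, starting from $i$, with $C^n_t\le R$. Along a subsequence, $\varphi(\alpha^n,C^n)$ converges weakly$^*$ in $L^\infty$ for every continuous function $\varphi$ on $\mathcal W_R$. By the Riesz representation theorem, the limit is the integral $\langle\varphi\rangle$ of $\varphi$ with respect to a random probability on $\mathcal W_R$. We call this random probability a \emph{limit strategy}. If $\varphi$ is bounded, Borel, and depends only on the path up to time $r$, then $\langle\varphi\rangle$ is $\cF_r$-measurable.

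\begin{LEM}\label{limstr}
\begin{enumerate}[(i)]
\item For a limit strategy, $r\in D\cap[s,t)$ and $j\in\ci$, the process
\[
u\mapsto\big(\langle\one_{[\alpha_r=j]}e_{\alpha_u}\rangle,\ \langle\one_{[\alpha_r=j]}(C_u-C_r)\rangle\big)
\]
is a flow on $[r,t]$. In particular $(\langle e_{\alpha}\rangle,\langle C\rangle)$ is a flow starting from $i$, called the flow of the limit strategy.
\item For all $\Q,\xi,\psi$, there is a sequence of limit strategies starting from $i$ whose flows have payoffs $\Pi^l$ with $\E^\Q_s\Pi^l\to\cE^\Q_{s,t}(\xi,\psi)_i$ in $L^1$.
\end{enumerate}
\end{LEM}

\pf (i) The first condition in \eqref{flow} holds path by path. For $r\le u<v$, $A\in\cF_u$ and $\eta\in\LL_v$, Lemma \ref{basic}(i) gives
\[
\E\big[\one_A\one_{[\alpha^n_r=j]}(\eta_{\alpha^n_v}-C^n_v+C^n_u)\big]\le\E\big[\one_A\one_{[\alpha^n_r=j]}V^n_{u,v}(\eta)_{\alpha^n_u}\big].
\]
We can pass to the limit, because $V^n_{u,v}(\eta)$ converges strongly.

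(ii) By Lemma \ref{basic}(iii), there are strategies with $C^n_t\le R$ whose expected payoffs under $\Q$ are within $O(1/R)$ of the optimum. Along a subsequence, these expected payoffs converge to $\E^\Q\Pi$ for a limit strategy. Here we use that the running payoff is approximated by $\sum_k(I_k)_{\alpha_{t_{k+1}}}$, uniformly on $\mathcal W_R$. Hence $\E^\Q\Pi\ge\E^\Q[\cE^\Q_{s,t}(\xi,\psi)_i]-O(1/R)$. On the other hand, $\E^\Q_s\Pi\le\cE^\Q_{s,t}(\xi,\psi)_i$ by \eqref{flowQ}. Let $R\to\infty$. \fin

Fix $t\in D$, $\xi\in\LL_t$ and $\psi$. Put $Y_r=\cE_{r,t}(\xi,\psi)$ for $r\in D\cap[0,t)$ and $Y_t=\xi$. The coordinates of $Y+\int_0^\cdot\psi\,dr$ are bounded supermartingales, so we have a Doob--Meyer decomposition
\begin{equation}\label{DM}
d\bar Y_r=-\psi(r)dr-dK_r+dM_r ,
\end{equation}
where $K$ is non-decreasing, $M$ is a continuous martingale, and both are square integrable. The next lemma turns \eqref{flowQ} into an inequality valid on almost every path.

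\begin{LEM}\label{path}
For every flow on $[s,u]\subset[0,t]$, the process
\[
\Xi_r=m_r\cdot Y_r+\int_s^r\bar m_v\cdot\psi(v)dv-c_r-\int_s^r\bar m_v\cdot dM_v,\qquad r\in D\cap[s,u],
\]
is non-increasing. If $u=t$, then $\bar Y_r\cdot d\bar m_r-d\bar c_r\le\bar m_{r-}\cdot dK_r$ as measures on $(s,t]$.
\end{LEM}

\pf By \eqref{flowQ}, $\Xi$ is a supermartingale. The process $\bar m$ has finite variation by \eqref{flow}. Integration by parts gives
\[
d\bar\Xi_r=\bar Y_r\cdot d\bar m_r-d\bar c_r-\bar m_{r-}\cdot dK_r
\]
on $(s,u)$, and on $(s,t]$ if $u=t$. So $\bar\Xi$ has finite variation. Its martingale part is continuous, hence constant. Thus $\bar\Xi$ is non-increasing, and so is $\Xi$ by \eqref{sand}. \fin

\subsection{Construction of the cocycle}\label{ss3}

\noindent\emph{Proof of (i)$\Rightarrow$(iii).} For $s<t$ in $D$ and $i\in\ci$, consider the flows on $[s,t]$ starting from $i$. The constant process $(e_i,0)$ is one of them. Choose a sequence $(m^{(l)},c^{(l)})$ of such flows whose terminal values are dense, in $L^1$, among the terminal values of all of them. Define
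\begin{equation}\label{psi}
\Psi_{s,t}(y)_i=\sup_l\big(m^{(l)}_t\cdot y-c^{(l)}_t\big).
\end{equation}
For any flow starting from $i$ we have, a.s., $m_t\cdot y-c_t\le\Psi_{s,t}(y)_i$ for all $y$. The map $\Psi_{s,t}$ is $\cF_t$-measurable, $1$-Lipschitz, and vanishes at $0$. By Lemma \ref{limstr}(ii),
\begin{equation}\label{upper}
\cE^\Q_{s,t}(\xi)\le\E^\Q_s[\Psi_{s,t}(\xi)]\qquad\text{for all $\Q$ and }\xi\in\LL_t .
\end{equation}

\step1 The cocycle property. Let $s<r<t$ be in $D$. Take a flow $(m,c)$ on $[s,r]$ starting from $i$ and, for each $j$, a flow $(m^{[j]},c^{[j]})$ on $[r,t]$ starting from $j$. Continue the first one by
\[
m_u=\sum_jm_r^j\,m^{[j]}_u,\qquad c_u=c_r+\sum_jm^j_r\,c^{[j]}_u\qquad(u\ge r).
\]
The conditions \eqref{flow} hold on each side of $r$, and therefore across $r$, so this is a flow on $[s,t]$. Taking suprema over the countable families used in \eqref{psi}, we get $\Psi_{s,t}\ge\Psi_{s,r}\circ\Psi_{r,t}$.

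Conversely, let $(m,c)$ be a flow on $[s,t]$ starting from $i$. By \eqref{flowQ} and \eqref{upper},
\[
\E^\Q[m_t\cdot y-c_t]\le\E^\Q[m_r\cdot\cE^\Q_{r,t}(y)-c_r]\le\E^\Q[m_r\cdot\Psi_{r,t}(y)-c_r]\le\E^\Q[\Psi_{s,r}(\Psi_{r,t}(y))_i].
\]
Since $\Q$ is arbitrary, $m_t\cdot y-c_t\le\Psi_{s,r}(\Psi_{r,t}(y))_i$ a.s. This gives the reverse inequality.

\step2 $\Psi_{s,t}$ takes its values in $\fS$. Fix a finite set $F\subset\R^q$ and $\eps>0$. We can cover $\Omega$ by countably many events $A$, on each of which
\[
p(y,i)-\eps\le m_t^{(l(y,i))}\cdot y-c_t^{(l(y,i))}\le\Psi_{s,t}(y)_i\le p(y,i)\qquad(y\in F,\ i\in\ci).
\]
Here the $p(y,i)$ are deterministic rational numbers, and $l(y,i)$ is the deterministic index of a flow starting from $i$. Suppose that $\P(A)>0$. For every $\Q$, the deterministic map $\Theta(y)=\E^\Q[\cE^\Q_{s,t}(y)]$ belongs to $\fS$, by Lemmas \ref{basic}(iv) and \ref{weights}. By \eqref{flowQ} and \eqref{upper},
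\[
\E^\Q\big[m_t^{(l(y,i))}\cdot y-c_t^{(l(y,i))}\big]\le\Theta(y)_i\le\E^\Q[\Psi_{s,t}(y)_i].
\]
These finitely many integrands are bounded. If $\Q(A)$ is close enough to $1$, it follows that $|\Theta(y)_i-p(y,i)|\le2\eps$. Hence, almost surely, $\Psi_{s,t}$ is within $3\eps$ on $F$ of an element of $\fS$. Let $\eps\downarrow0$ and let $F$ increase to a dense set. Since $\fS$ is closed, $\Psi_{s,t}\in\fS$ a.s.

\step3 $\cE=V^\Psi$. Iterating \eqref{upper} gives $\cE_{s,t}\le V^\pi_{s,t}$, hence $\cE\le V^\Psi$. For the converse, let $|\xi|\le L$, and define $Y$ and $M$ by \eqref{DM} with $\psi=0$. Given $\pi\subset D$, put $\osc_k=\max_{t_k\le v\le t_{k+1}}|M_{t_{k+1}}-M_v|$.

Let $(m,c)$ be a flow on $[t_k,t_{k+1}]$ starting from $i$. The variation of $m$ for the norm $|\cdot|_1$ is at most $2c_{t_{k+1}}/\gamma$. So integration by parts gives
\[
\int_{t_k}^{t_{k+1}}\bar m_v\cdot dM_v\le\Delta_kM^i+\frac{2\,\osc_k}{\gamma}\,c_{t_{k+1}},
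\]
and Lemma \ref{path} yields
\[
m_{t_{k+1}}\cdot Y_{t_{k+1}}-\Big(1+\frac{2\,\osc_k}{\gamma}\Big)c_{t_{k+1}}\le Y^i_{t_k}+\Delta_kM^i .
\]
Let $\lambda=\gamma/(\gamma+2\eps)$. Taking the supremum over flows, we get $\Psi_{t_k,t_{k+1}}(\lambda Y_{t_{k+1}})\le\lambda(Y_{t_k}+\Delta_kM)$ on $[\osc_k\le\eps]$. Elsewhere the left side is at most $L$. Therefore
\[
\E_{t_k}\big[\Psi_{t_k,t_{k+1}}(\lambda Y_{t_{k+1}})\big]\le\lambda Y_{t_k}+\E_{t_k}\big[(2L+\osc_k)\one_{[\osc_k>\eps]}\big].
\]
By backward induction,
\begin{equation}\label{look}
V^\Psi_{s,t}(\lambda\xi)\le V^\pi_{s,t}(\lambda\xi)\le\lambda Y_s+\E_s\sum_k(2L+\osc_k)\one_{[\osc_k>\eps]} .
\end{equation}

The last term tends to $0$ in $L^1$ as $|\pi|\to0$. To see this, note that for non-negative numbers $a\le a'+a''$,
\begin{equation}\label{lind}
a^2\one_{[a>\eps]}\le16\eps^{-2}a'^4+4a''^2 .
\end{equation}
Write $M=M'+M''$, where $M'$ has a bounded integrand and $\E|M''_t|^2$ is as small as we like. By the Burkholder--Davis--Gundy inequalities, the oscillations of $M'$ and $M''$ satisfy $\sum_k\E(\osc_k')^4=O(|\pi|)$ and $\sum_k\E(\osc_k'')^2\le \mathrm{const}\cdot\E|M_t''|^2$. Hence $\sum_k\E[\osc_k^2\one_{[\osc_k>\eps]}]\to0$, which proves the claim.

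Thus $V^\Psi_{s,t}(\lambda\xi)\le\lambda\cE_{s,t}(\xi)$. Letting $\eps\downarrow0$ completes the proof of Theorem \ref{main}. \fin

\subsection{Examples}

\begin{PROP}\label{ex}
\begin{enumerate}[(i)]
\item Let $a>0$, let $(\Phi_t)$ be a progressive $\fS$-valued process, and put $H(t,y)=a(\Phi_t(y)-y)$. The solution operators of the BSDE $dY_t=-H(t,Y_t)dt+Z_tdB_t$ form a limit of continuous costs.
\item For $q=2$, $\fS$ consists of the maps $y\mapsto(y_1+f_1(y_2-y_1),\,y_2+f_2(y_1-y_2))$, where $f_1,f_2$ are convex, non-decreasing, $1$-Lipschitz, and vanish on $(-\infty,\gamma]$.
\item For every $q$, the set of fixed points of a map $\Phi\in\fS$ is stable under the coordinatewise maximum $\vee$.
\end{enumerate}
\end{PROP}

\pf (i) Let $\Psi_{s,t}(y)$ be the value at $s$ of the pathwise solution of $-\dot z_r=H(r,z_r)$, $z_t=y$. When $a|\pi|\le1$, each Euler step $y\mapsto y+\int_{t_k}^{t_{k+1}}H(r,y)dr$ is a mixture of elements of $\fS$. So $\Psi$ is a switching cocycle. With $M=\int ZdB$, Gronwall's lemma gives
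\[
|\Psi_{t_k,t_{k+1}}(Y_{t_{k+1}})-Y_{t_k}-\Delta_kM|\le\mathrm{const}\cdot(t_{k+1}-t_k)\,\osc_k .
\]
Hence $V^\Psi_{s,t}(Y_t)=Y_s$, and Theorem \ref{main} applies.

(ii) The conditions are necessary by monotonicity, convexity and \eqref{topical}. Conversely, $f_1(z)=\int(z-c)^+\rho(dc)$ for a measure $\rho$ of mass at most one on $[\gamma,\infty)$. So the map associated with $(f_1,0)$ is a mixture of the identity and of the $S^c_{12}$. The same argument applies to $(0,f_2)$, and the composition of these two maps is the map associated with $(f_1,f_2)$.

(iii) By Lemma \ref{real}, there are continuous costs with $V^n_{0,T}\to\Phi$ on constant vectors. Let $y,y'$ be fixed points, $z=y\vee y'$ and $\delta>0$. Let $\Omega_n$ be the event that
\[
g^n_{ij}(u)\le\max(y_j-y_i,\,y'_j-y'_i)-\delta\quad\text{for some $i\ne j$ and some }u<T .
\]
With terminal payoff $y$, switching from $i$ to $j$ at the first time when $g^n_{ij}\le y_j-y_i-\delta$ gains at least $\delta$, and likewise for $y'$. Since $y$ and $y'$ are fixed, $\P(\Omega_n)\to0$. Outside $\Omega_n$ we have $\lambda(z_j-z_i)\le g^n_{ij}$ on $[0,T)$, with $\lambda=\gamma/(\gamma+\delta)$. So $V^n_{0,T}(\lambda z)\le\lambda z+2|z|\P(\Omega_n)$, and $\Phi(\lambda z)=\lambda z$. Let $\delta\downarrow0$. \fin

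\begin{REM}
Point (i) covers the penalized systems with $H_i(y)=a\,(\max_{j\ne i}(y_j-g_{ij})-y_i)^+$, which describe switching at Poisson times (Liang and Wei \cite{LW}). It also shows that the class of c\`adl\`ag costs is not closed. Indeed, $H=S^\gamma_{12}-\mathrm{Id}$ gives $\cE_{0,T}(y)_1=y_1+(1-e^{-T})(y_2-y_1-\gamma)^+$, whereas every cost satisfies $V^g_{0,T}(y)_1\ge y_2-g_{12}(0)$.
\end{REM}

\section{Limit Backward Stochastic Differential Systems}\label{s4}

We now determine what becomes of the interconnected obstacles. A \emph{Bellman Hamiltonian} is a family of functions with values in $[0,\infty]$ of the form
\begin{equation}\label{ham}
H_i(t,y)=\sup_{l\in\mathbb N}\Big(\sum_{j\ne i}a^l_{ij}(t)(y_j-y_i)-b^l_i(t)\Big)^+,\qquad a^l_{ij}\ge0,\quad b^l_i\ge\gamma\sum_{j\ne i}a^l_{ij},
\end{equation}
with optional coefficients. It corresponds to a controller who buys the jump rates $a^l_{ij}$ at the price $b^l_i$. Given such an $H$ and a bounded, adapted, non-decreasing c\`adl\`ag process $A$, consider the system: for all $i\in\ci$,
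\begin{equation}\label{sys}
\begin{cases}
Y^i,K^i\in\mathscr S^2,\ Z^i\in\mathcal H^{2,d};\ Y^i\text{ is bounded, }K^i\text{ is non-decreasing and }K^i_0=0;\\[2pt]
Y^i_t=\xi_i+\displaystyle\int_t^T\psi_i(r)dr+K^i_T-K^i_t-\int_t^TZ^i_rdB_r,\quad 0\le t\le T;\\[6pt]
dK^i_t\ge H_i(t,Y_t)\,dA_t\quad\text{on }(0,T].
\end{cases}
\end{equation}
The usual constraint $Y^i_t\ge\max_{j\ne i}(Y^j_t-g_{ij}(t))$, $t<T$, is the case where $A_t=t$ and $H_i$ takes only the values $0$ and $\infty$.

\begin{THM}\label{bsde}
Let the costs $g^n$ converge along a time set. There exist $A$ and a Bellman Hamiltonian $H$ such that, for all bounded $\xi$ and $\psi$, system \eqref{sys} has a solution whose component $Y$ is the smallest among all solutions, and $V^n_{t,T}(\xi,\psi)\to Y_t$ for all $t$ outside a countable set.
\end{THM}

\pf We may assume that the time set $D$ is countable. In this proof $Y,\bar Y,K,M$ are as in \eqref{DM} with terminal time $T$, and we show that $\bar Y$ is the required process. By Lemmas \ref{helly} and \ref{weights}, $V^n_{t,T}(\xi,\psi)$ converges for $t$ in a full time set. By \eqref{sand}, applied to $D\cup\{t\}$, its limit lies between $\bar Y_t$ and $\bar Y_{t-}$. These two variables coincide a.s., except for countably many $t$.

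\step1 An inequality for each mode. Take a limit strategy on $[s,T]$, with $0<s<T$. Extend it to $[0,T]$ by making no switch before $s$, and let $(m,c)$ be its flow. Define the bounded adapted non-decreasing processes
\[
J_{ij}(t)=\big\langle\#\{u\le t:\bar\alpha_{u-}=i,\ \bar\alpha_u=j\}\big\rangle\quad(j\ne i),\qquad
\Gamma_i(t)=\Big\langle\int_{(0,t]}\one_{[\bar\alpha_{u-}=i]}\,d\bar C_u\Big\rangle .
\]
They satisfy $d\Gamma_i\ge\gamma\sum_jdJ_{ij}$ and $\sum_i\Gamma_i=\bar c$. We claim that
\begin{equation}\label{fenchel}
\sum_{j\ne i}(\bar Y^j_t-\bar Y^i_t)\,dJ_{ij}(t)-d\Gamma_i(t)\le\bar m^i_{t-}\,dK^i_t .
\end{equation}
To each path $(\alpha,C)$ associate the signed measure $\varrho(dt)=\bar Y_t\cdot de_{\bar\alpha_t}-d\bar C_t-e_{\bar\alpha_{t-}}\cdot dK_t$. By Lemmas \ref{limstr}(i) and \ref{path}, almost surely $\langle\one_{[\alpha_r=i]}\varrho(F)\rangle\le0$ for all $r\in D$ and all Borel sets $F\subset(r,T]$. Hence, for a partition $\pi\subset D$ of $[0,T]$ and a Borel set $F\subset(0,T]$,
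\[
\Big\langle\sum_k\one_{[\alpha_{t_k}=i]}\,\varrho\big(F\cap(t_k,t_{k+1}]\big)\Big\rangle\le0 .
\]
As $|\pi|\to0$, dominated convergence gives $\langle\int_F\one_{[\bar\alpha_{t-}=i]}\varrho(dt)\rangle\le0$. This is \eqref{fenchel}.

\step2 Definition of $A$ and $H$. For each $s\in D\cap(0,T)$ and each starting mode $i_0$, choose countably many limit strategies on $[s,T]$ whose triples $(m_T,\bar m,c_T)$ are dense, in $L^1(\P)\times L^1(dt\otimes d\P)\times L^1(\P)$, among those of all limit strategies. Label all the chosen strategies by $l\in\mathbb N$. The choice does not depend on $(\xi,\psi)$. By Lemma \ref{limstr}(ii), for all $(\xi,\psi)$,
\begin{equation}\label{dense}
\E_s\Pi^l\to Y^{i_0}_s\ \text{ in $L^1$ along some sequence of chosen strategies starting from }(s,i_0).
\end{equation}
Put $A=\sum_l2^{-l}\bar c^{\,l}/(1+\|c_T^l\|_\infty)$. Let $\dot J^l_{ij}$ and $\dot\Gamma^l_i$ be optional densities of $dJ^l_{ij}$ and $d\Gamma^l_i$ with respect to $dA$. Define
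\begin{equation}\label{defH}
H_i(t,y)=\sup_{l\in\mathbb N,\ k\ge1}\ \frac{\big(\sum_{j\ne i}\dot J^l_{ij}(t)(y_j-y_i)-\dot\Gamma^l_i(t)\big)^+}{\bar m^{l,i}_{t-}+1/k}.
\end{equation}
This is a Bellman Hamiltonian. A pair $(Y',K')$ with $K'$ non-decreasing satisfies the last line of \eqref{sys} if and only if it satisfies \eqref{fenchel}, in place of $(\bar Y,K)$, for every $l$. By Step 1 and martingale representation, $\bar Y$ solves \eqref{sys}.

\step3 Minimality. Let $(Y',Z',K')$ solve \eqref{sys}, and take a chosen strategy starting from $(s,i_0)$. Summing \eqref{fenchel} over $i$ gives $Y'_t\cdot d\bar m_t-d\bar c_t\le\bar m_{t-}\cdot dK'_t$. Integrating $\bar m\cdot Y'$ by parts over $[s,T]$, we obtain
\[
\Pi\le Y'^{\,i_0}_{s-}+\sum_i\int_s^T\bar m^i_tZ'^{\,i}_t\,dB_t .
\]
By \eqref{dense}, $Y_s\le Y'_{s-}$ for all $s\in D\cap(0,T)$. Taking right limits gives $\bar Y\le Y'$. \fin

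\begin{REM}\label{notall}
For $q\ge3$ the converse of Theorem \ref{bsde} is false, so the cocycles cannot be replaced by arbitrary Bellman Hamiltonians in Theorem \ref{main}. Take $A_t=t$,
\[
H_1(y)=\Big(\frac{y_2+y_3}2-y_1-\gamma\Big)^+,\qquad H_i=0\quad(i\ne1).
\]
Here the controller can buy a lottery between two modes, as in the randomized switching of \cite{BCR}. For $\psi=0$ and a constant $\xi=y$, the smallest solution is that of $-\dot Y=H(Y)$, $Y_T=y$. So the map $y\mapsto Y_0$ fixes exactly the zeros of $H$. It fixes $(0,4\gamma,-4\gamma,0,\dots)$ and $(0,-4\gamma,4\gamma,0,\dots)$, but not their maximum. By Proposition \ref{ex}(iii) it is not in $\fS$, so by Lemma \ref{basic}(iv) it is not a limit of maps $V^n_{0,T}$. The same argument applies at every initial time $t<T$.
\end{REM}

\begin{REM}\label{ext}
By the contraction property, the convergence of the optimal payoffs extends to integrable $\xi$ and $\psi$. It also extends, in $L^1(dt\otimes d\P)$, to bounded payoff rates $f(t,Y_t)$ which are uniformly Lipschitz in $Y$. Indeed, each Picard iterate converges as $n\to\infty$, and by Lemma \ref{basic}(ii) the Picard scheme converges uniformly in $n$.
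\end{REM}

\section{The Markovian Framework}\label{s5}

In general a sequence of costs has no convergent subsequence. For instance, let all costs after time $T/2$ be $\gamma$ or $2\gamma$ according to the sign of $\sin(nB^1_{T/2})$. We now show that this cannot happen for Markovian costs.

\begin{assH}
The process $X$ solves $dX_t=b(t,X_t)dt+\sigma(t,X_t)dB_t$, $X_0=x_0$, where $b$ and $\sigma$ are continuous and Lipschitz in $x$ uniformly in $t$. For all $s<t$ and all $x$, the solution started from $x$ at time $s$ has an absolutely continuous law at time $t$.
\end{assH}

A cost is \emph{Markovian} if it has the form $g_{ij}(t,X_t)$ with Borel functions $g_{ij}$.

\begin{THM}\label{compact}
Under Assumptions A and H, every sequence of Markovian costs has a subsequence which converges along a full time set.
\end{THM}

\pf Fix a countable time set $D_0$. By separability and a diagonal extraction, we may assume that the hypothesis of Lemma \ref{helly} holds on $D_0$. Let $\cN$ be the exceptional set of that lemma. We claim that $(V^n_{s,t}(\xi))_n$ is relatively compact in $L^1$ whenever $s<t$, $s\notin\cN$, $t\in D_0$ and $\xi\in\LL_t$.

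This is clear for $s=0$, so let $s>0$ and $\eps>0$. If $u\in D_0$ is close enough to $s$ from the right, the first upper limit in \eqref{hel}, with $r=s$, is less than $\eps$. Moreover $\xi$ is then within $\eps$ of a finite sum $\xi'=\sum_k\one_{A_k}\xi^k$, where $(A_k)$ is an $\cF_s$-measurable partition and the $\xi^k$ are bounded functions of the increments of $B$ on $[u,t]$.

In the recursion of Lemma \ref{basic}(iv) for $V^n_{u,t}(\xi^k)$, the variable obtained at a time $r$ depends only on $X_u$ and on the increments of $B$ on $[u,r]$. Hence $V^n_{u,t}(\xi^k)=v^n_k(X_u)$, with uniformly bounded Borel functions $v^n_k$. By locality,
\[
\E_sV^n_{u,t}(\xi')=\sum_k\one_{A_k}\int v^n_k(z)\,p(s,X_s;u,z)\,dz ,
\]
where $p$ is the transition density. Every subsequence has a further subsequence along which the $v^n_k$ converge weakly$^*$ in $L^\infty(dz)$, and then the right side converges boundedly. So $(V^n_{s,t}(\xi))_n$ is eventually within $2\eps$ of a relatively compact sequence. The claim follows.

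By the second limit in \eqref{hel} and Lemma \ref{basic}(i), the claim also holds when $s,t\notin\cN$. Take a countable time set $D$ disjoint from $\cN$. A diagonal extraction gives convergence along $D$, and Lemma \ref{helly} extends it to a full time set. \fin

\emph{From now on $X=B$.} Since the costs are arbitrary functions, this includes any state which is an invertible function of $B_t$ at each time, such as a one-dimensional geometric Brownian motion.

We call \emph{Markov data} the variables $h(B_t)$ with $h$ bounded and Borel. A limit $\cE$ of costs is \emph{Markovian} if $\cE_{s,t}(h(B_t))$ is always $\sigma(B_s)$-measurable. Limits of Markovian costs are Markovian, by Lemma \ref{basic}(iv). By \eqref{hel}, a limit which is Markovian along a countable time set remains so along the full time set of Lemma \ref{helly}. We shall use the following fact:
\begin{quote}
(E) If costs, or limits of costs, converge along a time set $D$ to a Markovian limit on all Markov data, then they converge to it on all data.
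\end{quote}
To prove it, it suffices by density to consider a function $\xi$ of $(B_{r_1},\dots,B_{r_k},B_t)$, with $r_1<\dots<r_k<t$ in $D$. Approximate $\xi$ by a finite sum $\sum_j\one_{A_j}h_j(B_t)$, where $(A_j)$ is a $\sigma(B_{r_1},\dots,B_{r_k})$-measurable partition. Locality gives convergence on $[r_k\vee s,t]$. If $r_k>s$, the limit is a function of $(B_{r_1},\dots,B_{r_k})$, and we conclude by induction on $k$.

The \emph{cell map} of a Markovian limit is $\Phi_{s,t}:y\in\R^q\mapsto\cE_{s,t}(y)$. It is a $\sigma(B_s)$-measurable $\fS$-valued variable, and by locality $\cE_{s,t}(\eta)=\Phi_{s,t}(\eta)$ for $\eta\in\LL_s$. For a partition $\pi$ of $[s,t]$, put $F^\pi(\xi)=U_0$, where
\[
U_N=\xi,\qquad U_k=\Phi_{t_k,t_{k+1}}(\E_{t_k}U_{k+1}).
\]

\begin{PROP}\label{product}
Let $\cE$ be a Markovian limit along a full time set $D$, and let $s<t$ be in $D$. There are partitions $\pi_n\subset D$ of $[s,t]$ such that $F^{\pi_n}(\xi)\to\cE_{s,t}(\xi)$ for all Markov data $\xi$. The same partitions can be used for two given limits.
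\end{PROP}

\pf Let $\xi=h(B_t)$, $|\xi|\le L$ and $Y_r=\cE_{r,t}(\xi)$. Put
\[
\eta_k=\E_{t_k}Y_{t_{k+1}},\qquad\beta_k=Y_{t_{k+1}}-\eta_k,\qquad\Lambda_\eps(\pi)=\sum_k\E\big[|\beta_k|\one_{[|\beta_k|>\eps]}\big].
\]

\step1 For $\eps\le\gamma/8$,
\begin{equation}\label{freeze}
\E|F^\pi(\xi)-Y_s|\le16L\eps/\gamma+4\Lambda_\eps(\pi).
\end{equation}
Let $\beta'=\beta_k\one_{[|\beta_k|\le\eps]}-\E_{t_k}[\beta_k\one_{[|\beta_k|\le\eps]}]$ and $d_k=\E_{t_k}|\beta_k-\beta'|$. Then $|\beta'|\le2\eps$, $\E_{t_k}\beta'=0$ and $\sum_k\E d_k\le2\Lambda_\eps(\pi)$. For any cost and any strategy on $[t_k,t_{k+1}]$ starting from $i$, we have, with $\vartheta=4\eps/\gamma$,
\[
\big|\E_{t_k}\beta'_{\alpha_{t_{k+1}}}\big|=\big|\E_{t_k}[\beta'_{\alpha_{t_{k+1}}}-\beta'_i]\big|\le\vartheta\,\E_{t_k}C_{t_{k+1}} .
\]
So the value for the terminal payoff $\eta_k+\beta'$ lies between the values for $\eta_k$ with the costs multiplied by $1+\vartheta$ and by $1-\vartheta$. Put $\lambda_\pm=1/(1\pm\vartheta)$. Passing to the limit, we obtain
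\[
\Phi_{t_k,t_{k+1}}(\lambda_+\eta_k)\le\lambda_+(Y_{t_k}+d_k),\qquad\Phi_{t_k,t_{k+1}}(\lambda_-\eta_k)\ge\lambda_-(Y_{t_k}-d_k).
\]
By backward induction, $F^\pi(\lambda_+\xi)\le\lambda_+(Y_s+\E_s\sum_kd_k)$ and $F^\pi(\lambda_-\xi)\ge\lambda_-(Y_s-\E_s\sum_kd_k)$. Since $|\lambda_\pm-1|\le2\vartheta\le1$, this gives \eqref{freeze}.

\step2 For $0<\theta<\delta$, let $\pi(\delta,\theta)$ be the partition whose interior points are the $s+\theta+k\delta<t$, $k\ge0$. It is contained in $D$ for all but countably many $\theta$. We show that
\begin{equation}\label{avg}
\lim_{\delta\downarrow0}\frac1\delta\int_0^\delta\Lambda_\eps(\pi(\delta,\theta))\,d\theta=0 .
\end{equation}
The contributions of the first and last intervals tend to $0$ by continuity of the filtration. For the other intervals, put $\beta(r,\delta)=Y_r-\E_{r-\delta}Y_r$, and let $\|\cdot\|$ be the Euclidean norm. It is enough to prove that
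\begin{equation}\label{avg2}
\int_{s+\delta}^t\delta^{-1}\E\big[\|\beta(r,\delta)\|^2\one_{[\|\beta(r,\delta)\|>\eps]}\big]dr\to0 .
\end{equation}
Since $Y_r$ is a function of $B_r$, it has a Hermite expansion $Y_r=\sum_kY_{r,k}$, where $Y_{r,k}$ has degree $k$. Therefore, as $\delta\downarrow0$,
\[
\delta^{-1}\E\|\beta(r,\delta)\|^2=\sum_k\frac{1-(1-\delta/r)^k}{\delta}\,\E\|Y_{r,k}\|^2\ \ \nearrow\ \ \mathcal D(r):=\sum_k\frac kr\,\E\|Y_{r,k}\|^2 .
\]
The coordinates of $Y+L$ are supermartingales with values in $[0,2L]$. Hence
\[
\E(\beta_k^i)^2\le\E\big[\Delta_k(Y^i+L)^2\big]-4L\,\E[\Delta_kY^i],
\]
and $\sum_k\E\|\beta_k\|^2\le12qL^2$ for every partition. Averaging in $\theta$ and using monotone convergence, we get $\int_s^t\mathcal D(r)dr\le12qL^2$.

The integrand in \eqref{avg2} is at most $\mathcal D(r)$. It tends to $0$ whenever $\mathcal D(r)<\infty$. To see this, cut the Hermite expansion at a high degree and apply \eqref{lind}: the polynomial part contributes a fourth moment $O(\delta^2)$, and the remainder contributes a tail of the series $\mathcal D(r)$. Dominated convergence proves \eqref{avg2}, and hence \eqref{avg}.

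\medskip
By \eqref{freeze} and \eqref{avg}, one partition makes the error arbitrarily small for finitely many data and finitely many limits at once. A diagonal argument and the contraction property complete the proof. \fin

We now give the convergence criterion and the Markovian closure. Let $\cG_{s,t}$ be the completion of $\sigma(B_r,\ s\le r\le t)$.

\begin{THM}\label{markov}
Let Assumption A hold and let $X=B$.
\begin{enumerate}[(i)]
\item A sequence of Markovian costs converges along a full time set $D$ if and only if $V^n_{s,t}(y)$ converges for all $s<t$ in $D$ and all constant vectors $y\in\R^q$.
\item A family $\cE$ is a limit of Markovian costs along a countable time set if and only if $\cE=V^\Psi$ for a switching cocycle such that each $\Psi_{s,t}$ is $\cG_{s,t}$-measurable. The costs can then be chosen bounded and continuous in $(t,x)$.
\end{enumerate}
\end{THM}

\pf (i) Assume convergence on constants. By locality, $V^n_{s,t}(\eta)$ converges for all $\eta\in\LL_s$. By Theorem \ref{compact}, any subsequence has a further subsequence which converges, to some $\cE$, along a full time set $D'\subset D$.

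This subsequence converges along all of $D$. Indeed, let $s<t$ be in $D$, $\xi\in\LL_t$ and $\eps>0$. Choose $t'\in D'\cap(s,t)$ with $\E|\xi-\E_{t'}\xi|<\eps$, and let $\eta=\lim V^n_{t',t}(\E_{t'}\xi)$. The bounded supermartingale $\cE_{\cdot,t'}(\eta)$ has a right limit $\eta'\in\LL_s$ at $s$. Choose $s'\in D'\cap(s,t')$ with $\E|\cE_{s',t'}(\eta)-\eta'|<\eps$. Then
\[
\limsup_n\E|V^n_{s,t}(\xi)-V^n_{s,s'}(\eta')|\le2\eps,
\]
and $V^n_{s,s'}(\eta')$ converges. So $V^n_{s,t}(\xi)$ is a Cauchy sequence.

All the limits obtained in this way have the same cell maps. They agree on Markov data by Proposition \ref{product}, and on all data by (E). Hence the whole sequence converges. The converse is trivial.

(ii) Let $\Psi_{s,t}$ be $\cG_{s,t}$-measurable for all $s<t$. Then $\cE=V^\Psi$ is a limit of costs by Theorem \ref{main}, and it is Markovian by the Markov property of $B$. Extend it to a full time set, and use the Markov case of Subsection \ref{ss1}. Write $\Phi_{u,v}=\phi(B_u)$ with $\phi$ Borel and $\fS$-valued, and constant if $u=0$. Then $\phi(B_r)\to\phi(B_u)$ in probability as $r\downarrow u$. So Lemma \ref{real} shows that $\xi\mapsto\Phi_{u,v}(\E_u\xi)$ is in $\cR(u,v)$. By Proposition \ref{product}, $\cE_{s,t}\in\cR(s,t)$. Now (G) and (E) provide bounded continuous Markovian costs converging to $\cE$.

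Conversely, let $\cE$ be a limit of Markovian costs, and let $\Psi$ be the cocycle \eqref{psi}. Define $\tilde\Psi_{s,t}$ in the same way, using only the flows whose terminal value is $\cG_{s,t}$-measurable. Let $y\in\R^q$ and let $\Q$ have a $\cG_{s,t}$-measurable density $\zeta$. In Lemma \ref{basic}(iv) for $V^{n,\Q}_{s,t}(y)$, each $U_k$ is $\cG_{s,t_k}$-measurable. So the nearly optimal strategies in the proof of Lemma \ref{limstr}(ii) can be taken $\cG_{s,t}$-measurable, and $\cE^\Q_{s,t}(y)\le\E^\Q_s[\tilde\Psi_{s,t}(y)]$. By \eqref{flowQ}, every flow starting from $i$ therefore satisfies
\[
\E\big[\one_A\,\zeta\,\big(m_t\cdot y-c_t-\tilde\Psi_{s,t}(y)_i\big)\big]\le0\qquad(A\in\cF_s).
\]
By approximation, we may replace $\zeta$ by the indicator of any $A'\in\cG_{s,t}$. Finite disjoint unions of sets $A\cap A'$ form an algebra which generates $\cF_t$. Hence $m_t\cdot y-c_t\le\tilde\Psi_{s,t}(y)_i$ a.s., and $\Psi_{s,t}=\tilde\Psi_{s,t}$ is $\cG_{s,t}$-measurable. \fin

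\begin{REM}
If $\Phi_t=\Phi(t,B_t)$ in Proposition \ref{ex}(i), the cocycle built there satisfies the condition of Theorem \ref{markov}(ii). So every semilinear system $-\partial_tu-\frac12\Delta u=a\,(\Phi(t,x)(u)-u)$, with $\Phi$ Borel and $\fS$-valued, is a limit of systems with continuous interconnected obstacles.
\end{REM}

We end with the general form of the limit system of PDEs. Let $p_t$ be the heat kernel and $P_t$ the heat semigroup. For a measure $\nu$ on $(0,T]\times\R^d$, put
\[
G\nu(t,x)=\int_{(t,T]\times\R^d}p_{r-t}(z-x)\,\nu(dr,dz),
\]
and write $G\psi$ for $G(\psi\,dt\,dx)$. We use two classical facts.
\begin{enumerate}[(P1)]
\item (Riesz representation; see Doob \cite{Doob}.) Let $w\ge0$ be bounded and Borel on $(0,T)\times\R^d$, and suppose that $P_{r-t}w(r,\cdot)$ increases pointwise to $w(t,\cdot)$ as $r\downarrow t$. Then $w=G\nu$ for a Radon measure $\nu\ge0$ on $(0,T]\times\R^d$.
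\item (See \cite[Chapter VI]{BG} and \cite{Rev}.) If $\nu\ge0$ and $G\nu$ is bounded, then $G\nu(t,B_t)$ is a right-continuous supermartingale. Its Doob--Meyer increasing process $K$ satisfies $\E_\tau\int_{(\tau,T]}\varphi(t,B_t)dK_t=G(\varphi\nu)(\tau,B_\tau)$ for all stopping times $\tau\le T$ and all Borel $\varphi\ge0$.
\end{enumerate}
For a Markovian cost $g^n$ and bounded Borel $\R^q$-valued functions $h(x)$ and $\psi(t,x)$, Lemma \ref{basic}(iv) shows that $V^n_{t,T}(h(B_T),\psi(\cdot,B))=u^n(t,B_t)$ for a deterministic value function $u^n$.

\begin{THM}\label{pde}
Let $X=B$, and let the Markovian costs $g^n$ converge along a time set. There exist a finite measure $\mu$ on $(0,T]\times\R^d$ and a Hamiltonian $H(t,x,y)$ of the form \eqref{ham}, with coefficients Borel in $(t,x)$, having the following property. For all bounded Borel $h$ and $\psi$, there is a smallest function among the bounded functions on $(0,T]\times\R^d$ of the form
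\begin{equation}\label{super}
u_i=P_{T-t}h_i+G\psi_i+G\nu_i\quad\text{with}\quad\nu_i\ge H_i(t,x,u)\,\mu\qquad(i\in\ci).
\end{equation}
For this function $u$, we have $u^n(t,\cdot)\to u(t,\cdot)$ in $L^1_{\rm loc}(\R^d)$ for all $t$ outside a countable set.
\end{THM}

Thus $u$ is the smallest solution of $-\partial_tu_i-\frac12\Delta u_i\ge\psi_i+H_i(t,x,u)\mu$ with terminal value $h$. Formula \eqref{super} fixes the representative of $u$ which is integrated against $\mu$, and it allows a jump at time $T$.
\medskip

\pf We keep the notation of the proof of Theorem \ref{bsde}, with $\xi=h(B_T)$.

\step1 The limit function. For $r\in D\cap(0,T)$, write $Y_r-\E_r[\xi+\int_r^T\psi(v,B_v)dv]=w_r(B_r)$. The functions $w_r$ are non-negative and uniformly bounded, and $w_r\ge P_{r'-r}w_{r'}$ a.e.\ for $r<r'$. So the coordinates of the increasing limit $w(t,\cdot)=\lim_{D\ni r\downarrow t}P_{r-t}w_r$ satisfy the hypothesis of (P1), and $w_i=G\nu_i$. Put $u=P_{T-t}h+G\psi+G\nu$. Then $\bar Y_t=u(t,B_t)$ for each $t>0$, and by right-continuity for all $t>0$ simultaneously. Moreover $K^i$ is the process attached to $\nu_i$ in (P2). The convergence of $u^n$ follows from Theorem \ref{bsde}.

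\step2 An averaging formula. Let $\kappa\ge0$ be an adapted c\`adl\`ag process with $\kappa_0=0$ and bounded total variation. We claim that there is a finite Borel function $\hat\kappa\ge0$ such that, for all $(\nu,K)$ as in (P2) and all Borel $\varphi\ge0$,
\begin{equation}\label{hat}
\E\int_{(0,T]}\varphi(t,B_t)\,\kappa_{t-}\,dK_t=\int\varphi\,\hat\kappa\,d\nu .
\end{equation}
Write $\kappa=\kappa^+-\kappa^-$, with $\kappa^\pm$ bounded, adapted, non-decreasing and null at $0$. Put $\hat\kappa^\pm(t,z)=\E\int_{(0,t)}p_{t-r}(z-B_r)\,d\kappa^\pm_r$. By Fubini's theorem, optional projection and (P2),
\[
\E\int\varphi(t,B_t)\,\kappa^\pm_{t-}\,dK_t=\E\int G(\varphi\nu)(r,B_r)\,d\kappa^\pm_r=\int\varphi\,\hat\kappa^\pm\,d\nu .
\]
In particular $\hat\kappa^-\le\hat\kappa^+<\infty$ holds $\nu$-a.e. So we may take $\hat\kappa=\max(\hat\kappa^+-\hat\kappa^-,0)$ where both terms are finite, and $\hat\kappa=0$ elsewhere.

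\step3 Definition of $\mu$ and $H$. Let $\mathcal O$ be a countable algebra generating the Borel sets of $\R^d$. Consider the countably many triples $(l,r,O)$, where $l$ is a chosen strategy starting from some $(s,i_0)$, $r\in D\cap(0,s)$ and $O\in\mathcal O$. For each triple, define finite measures by
\[
\hat J_{ij}(\varphi)=\E\Big[\one_O(B_r)\int\varphi(t,B_t)\,dJ^l_{ij}(t)\Big],\qquad\hat\Gamma_i(\varphi)=\E\Big[\one_O(B_r)\int\varphi(t,B_t)\,d\Gamma^l_i(t)\Big],
\]
and let $\hat\kappa_i$ be given by Step 2 for $\kappa_t=\one_O(B_r)\one_{[t\ge r]}\bar m^{l,i}_t$. By \eqref{fenchel} and \eqref{hat},
\begin{equation}\label{fenchel2}
\sum_{j\ne i}(u_j-u_i)\,\hat J_{ij}-\hat\Gamma_i\le\hat\kappa_i\,\nu_i .
\end{equation}
Let $\mu$ be a finite measure with respect to which all the $\hat\Gamma_i$, and hence all the $\hat J_{ij}$, are absolutely continuous. Define $H$ as in \eqref{defH}, using the densities with respect to $\mu$ and the denominators $\hat\kappa_i+1/k$, the supremum being over all triples and all $k$. Then the inequality in \eqref{super} is equivalent to the validity of \eqref{fenchel2} for all triples. In particular $u$ satisfies \eqref{super}.

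\step4 Minimality. Let $(u',\nu')$ satisfy \eqref{super}, with $u'$ bounded. By (P2), $Y'_t=u'(t,B_t)$ has a decomposition \eqref{DM}, with some increasing process $K'$. Take total masses in \eqref{fenchel2} for $(u',\nu')$, use \eqref{hat}, and sum over $i$. This gives
\[
\E\Big[\one_O(B_r)\int_{(r,T]}\big(Y'_t\cdot d\bar m^l_t-d\bar c^{\,l}_t-\bar m^l_{t-}\cdot dK'_t\big)\Big]\le0 .
\]
After integration by parts, it reads
\[
\E\Big[\one_O(B_r)\Big(\Pi^l+\int_r^s\psi_{i_0}(v,B_v)dv-u'_{i_0}(r,B_r)\Big)\Big]\le0 .
\]
Use \eqref{dense}, and then let $s\downarrow r$. Since $O\in\mathcal O$ is arbitrary, $u(r,\cdot)\le u'(r,\cdot)$ a.e.\ for each $r\in D\cap(0,T)$. Finally $G\nu(t,\cdot)=\lim_{r\downarrow t}P_{r-t}G\nu(r,\cdot)$ pointwise, and likewise for $\nu'$. Hence $u\le u'$ everywhere. \fin

\end{document}
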